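# The Price of Primal Relaxation in Stochastic Mirror Descent: From ε⁻² to ε⁻³ and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. propose two ways to relax stochastic mirror descent by a factor λ. Type A scales the dual step, and Type B takes a Krasnosel'skiĭ–Mann combination in the primal space. The two coincide in Euclidean geometry, and their framework gives both the same guarantees. We show that they have different complexities for the potential $\frac1p\|x\|_p^p$, for every $1<p<2$ and every $\lambda\ne1$.

Put $\beta=\frac{2-p}{p-1}\left(1-\frac1\lambda\right)$. On smooth convex stochastic problems, Type A reaches accuracy ε in $O(\varepsilon^{-2})$ steps. If $0<|\beta|\le1$, the worst-case complexity of Type B with the best constant step is $\tilde\Theta(\varepsilon^{-3})$. The lower bound holds in the plane, and the upper bound is dimension-free. For larger $|\beta|$, the exponent lies between $\max\{3,1+|\beta|\}$ and $2+|\beta|$. On the line, with steps at most ε, it equals $\max\{2,1+|\beta|\}$. Without smoothness, Type B can converge to a non-minimizer even with exact subgradients and vanishing steps.

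## 1 Introduction

Relaxation is a standard way to speed up or stabilize an iteration. In a Banach space it can be applied on either side of the mirror map. Zhang et al. [1, Algorithm 5] introduce both versions and treat them as instances of one dual recursion. Their mirror descent experiment uses the primal version with $\lambda\in\{1.3,1.6,1.8\}$.

Their convergence theorem [1, Theorem 4.2] assumes that the stochastic gradients tend to zero and that certain tolerances are summable. Ordinary stochastic mirror descent works with any bounded unbiased oracle. We ask how much of that theory the primal version retains.

**Contributions.** For the $\ell^p$ potential we prove the following.

- **An exact exponent.** Any primal relaxation, however slight, raises the complexity exponent from 2 to at least 3. A matching upper bound holds when $|\beta|\le1$, which includes every $\lambda\in(1,2)$ when $p\ge4/3$.
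- **A phase transition.** At $|\beta|=1$ a second obstruction appears, already in dimension one. It makes the exponent unbounded as $p\downarrow1$.
- **Convergence to a wrong point.** On a two-term least absolute deviation problem, started from the origin, Type B converges to a point that is not optimal.

## 2 Related Work

### 2.1 Mirror descent and relaxation

The $O(\varepsilon^{-2})$ guarantee for stochastic mirror descent is classical [2, 3]. Combettes and Madariaga [4] analyze randomly relaxed stochastic iterations in Hilbert spaces, where primal and dual relaxation agree. The framework of [1] carries their template to Bregman geometry.

### 2.2 Discretizations of mirror flow and counterexamples

Both types discretize the same flow. Gunasekar, Woodworth and Srebro [5] argue that mirror descent is a more faithful discretization of it than the primal Euler scheme. Ghai, Lu and Hazan [6] prove an $O(T^{2/3})$ regret upper bound for reparameterized gradient descent by viewing it as perturbed mirror descent. We borrow that viewpoint, but their estimate requires bounded third derivatives, which the $\ell^p$ potential lacks.

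The failures of mirror descent found by Bolte and Pauwels [7] and by Chen, Li and So [8] occur at the boundary of the potential's domain. Our potential has full domain and is strongly convex on bounded sets.

### 2.3 Noise-induced drift

Random walks with drift of order $1/x$ go back to Lamperti [9]. Our scalar estimates adapt the Lyapunov method developed for them; see [10]. Gradient noise is also known to move SGD along a manifold of minimizers [11] and to attract it to invariant sets where the noise vanishes [12]. Here the objective is convex, the noise is additive, and the relaxation itself creates the drift.

### 2.4 Position of our results

To our knowledge, no earlier work separates the complexities of the two relaxations or gives a rate for Type B with this potential under persistent noise. Our examples do not satisfy the vanishing-gradient hypothesis of [1, Theorem 4.2]. They show that, for Type B, it cannot be replaced by the usual bounded-oracle hypothesis.

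## 3 Main Results

Further notation is collected in Appendix A, and the proofs are in Appendix B.

### 3.1 The Two Relaxations and Their Complexity

Fix $1<p<2$, $q=p/(p-1)$, and $\lambda>0$ with $\lambda\ne1$. Let $X=\ell^p(I)$ with $I$ finite or countable, and let $\phi(x)=\frac1p\|x\|_p^p$. Set
$$\beta=(q-2)(1-1/\lambda)\neq0,\qquad \gamma=\max\{2,1+|\beta|\}.$$

> **Algorithm 1 (Relaxed stochastic mirror descent [1]).** Given $x_n$, put $y_n=\nabla\phi(x_n)$ and obtain a stochastic gradient $g_n$.
>
> **Type A:** $\;y_{n+1}=y_n-\eta_ng_n$.
>
> **Type B:** $\;x_{n+1}=(1-\lambda)x_n+\lambda\,(\nabla\phi)^{-1}\big(y_n-\tfrac{\eta_n}{\lambda}g_n\big)$.

Our $\eta_n$ is λ times the step size of [1].

**Definition 3.1 (Problem class).** Fix $K\ge5$ and $\kappa\in(0,1]$. A problem in $\mathcal P$ consists of a space $X$ as above, a function $f$, a starting point $x_0$ and an oracle, subject to two conditions.

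- **(P1)** The function $f$ is convex and differentiable and has a minimizer $z$, with $\|x_0\|_p,\|z\|_p\le K$. The map $\nabla f:\ell^p\to\ell^q$ is bounded by $K$ and $K$-Lipschitz.
- **(P2)** The oracle returns $g_n=\nabla f(x_n)+\xi_n$. For a fixed vector $s\ge0$ with $\|s\|_q\le K$,
$$\mathbb E_n\xi_{n,i}=0,\qquad|\xi_{n,i}|\le s_i,\qquad \mathbb E_n\xi_{n,i}^2\ge\kappa s_i^2 .$$

Here $\mathbb E_n$ is expectation given the past. The coordinates of the noise may be correlated, and $s_i=0$ is allowed.

Let $N_B(\varepsilon)$ be the least $N$ for which some constant step $\eta\in(0,1]$ has the following property. On every problem in $\mathcal P$, with probability at least $2/3$, the convex hull of the Type B iterates $x_0,\dots,x_N$ contains a point with $f\le\min f+\varepsilon$. Define $N_A(\varepsilon)$ likewise.

Throughout, $c,C>0$ depend only on $p,\lambda,K,\kappa$. The accuracy ε is small in terms of the same parameters, and $L=\log(1/\varepsilon)$.

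**Theorem 3.1 (Complexity of primal relaxation).** We have $N_A(\varepsilon)\le C\varepsilon^{-2}$, whereas
$$c\max\{\varepsilon^{-3}L^{-2},\ \varepsilon^{-\gamma}\}\ \le\ N_B(\varepsilon)\ \le\ C\,\varepsilon^{-\gamma-1}L^{4\gamma+1}.$$
In particular, $N_B(\varepsilon)=\tilde\Theta(\varepsilon^{-3})$ when $|\beta|\le1$.

### 3.2 Lower Bounds

The exponent 3 cannot be avoided by a decreasing schedule. Let $(\zeta_n)$ be independent uniform signs.

**Theorem 3.2 (A trap in the plane).** For each small ε there are $f$ and $x_0$ on $\mathbb R^2$ satisfying (P1), and a function $s:(0,1]\to[0,1]$, with the following property. Run Type B with any deterministic nonincreasing steps $\eta_n\in(0,1]$ and noise $\xi_n=s(\eta_n)\zeta_n(-1,1)$. Then, with probability at least $1-\varepsilon$,
$$f>\min f+\varepsilon\quad\text{on }\operatorname{conv}\{x_n:\ n\le c\,\varepsilon^{-3}L^{-2}\}.$$
If $\inf_n\eta_n\ge\varepsilon$, the same holds for the range $n\le\varepsilon^{-\gamma-1}$.

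Define $N_B^{\rm line}(\varepsilon)$ like $N_B(\varepsilon)$, but with $X=\mathbb R$, $s=1$ and $\eta\le\varepsilon$. Steps of order ε are the usual choice for accuracy ε.

**Theorem 3.3 (Phase transition on the line).**
$$c\,\varepsilon^{-\gamma}\le N_B^{\rm line}(\varepsilon)\le C\varepsilon^{-\gamma}L .$$

### 3.3 A Dimension-Free Upper Bound

**Theorem 3.4 (Last-iterate guarantee).** There are $\eta\in(0,1]$ and $N\le C\varepsilon^{-\gamma-1}L^{4\gamma+1}$ such that, on every problem in $\mathcal P$, Type B with constant step η satisfies $f(x_N)\le\min f+\varepsilon$ with probability at least $1-\varepsilon$.

### 3.4 Nonsmooth Objectives

**Theorem 3.5 (Convergence to a non-minimizer).** There are $\alpha,\theta>0$, depending only on $p$ and λ, with the following property. Let
$$f(t_1,t_2)=|t_2-t_1-1|+\alpha|t_1-1|,$$
whose unique minimizer is $(1,2)$. Use exact subgradients, taking slope $1$ for $|\cdot|$ at zero. Suppose that
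$$\eta_0\le\theta,\qquad(1-\theta)\eta_n\le\eta_{n+1}\le\eta_n,\qquad\eta_n\to0,\qquad\sum\eta_n=\infty .$$
Then Type B started at the origin converges to $(0,1)$. If also $\sum\eta_n^2<\infty$, Type A converges to $(1,2)$.

The steps $\eta_n=(n+n_0)^{-a}$ qualify for $0<a\le1$ and large $n_0$.

## 4 Algorithmic Analysis

### 4.1 The Primal Step in Dual Coordinates

Write $k=q-1$ and $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$, so that $x_n=y_n^{\langle k\rangle}$ coordinatewise. Type B reads
$$y_{n+1,i}=y_{n,i}+\Delta(y_{n,i},-\eta_ng_{n,i}),$$
where
$$\Delta(u,d)=\Big((1-\lambda)u^{\langle k\rangle}+\lambda(u+d/\lambda)^{\langle k\rangle}\Big)^{\langle1/k\rangle}-u .$$
Its deviation from Type A is $e(u,d)=\Delta(u,d)-d$.

**Lemma 4.1 (Dual form).** There are $0<c_0\le1\le C_0$ such that, for $d\ne0$:

- (a) $\Delta(tu,td)=t\Delta(u,d)$ for all real $t$;
- (b) $c_0\le\Delta(u,d)/d\le C_0$;
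- (c) $|e(u,d)+\beta d^2/(2u)|\le C|d|^3/u^2$ if $u\ne0$;
- (d) $|e(u,d)|\le Cd^2/(|u|+|d|)$.

The leading term $-\beta d^2/(2u)$ is even in $d$, so oscillation does not cancel it. It attracts a coordinate to zero when $\lambda>1$ and repels it when $\lambda<1$. Either effect obstructs a change of sign.

**Lemma 4.2 (Rectification).** There is $A_0$ such that, if $2|t|\le|d|$ and $0<A_0|d|\le|u|\le|v|/A_0$, then
$$\Delta(u,t-d)+\Delta(v,d)=t-\varkappa\beta d^2/u\quad\text{for some }\varkappa\in[\tfrac1{10},2].$$

The heuristic behind Theorem 3.2 is as follows. In a narrow valley, noise makes the iterate fluctuate by about $\sqrt\eta$. Near a coordinate hyperplane this produces a force of order $\eta/\sqrt\eta=\sqrt\eta$, which defeats a slope ε unless $\eta\lesssim\varepsilon^2$. With such steps, descending the valley takes $1/(\eta\varepsilon)\gtrsim\varepsilon^{-3}$ iterations.

### 4.2 Crossing a Coordinate Hyperplane

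The next two lemmas concern a scalar process $U_{n+1}=U_n+\Delta(U_n,d_n)$ with $U_0$ deterministic. Their constants do not depend on $U_0$.

**Lemma 4.3 (Occupation time).** Let $\tau\ge1$ be an integer, $\sigma\le\tau$ a stopping time, and $m,\kappa_0\in(0,1]$. Suppose that $|d_n|\le1$, $\mathbb E_nd_n\ge m$ and $\mathbb E_nd_n^2\ge\kappa_0$ on $\{n<\sigma\}$. Then, with $C$ depending also on $\kappa_0$:

- (a) $\mathbb E\sigma\le Cm^{-\gamma}\log(2/m)\,\big(1+m\,\mathbb E(U_\sigma-U_0)_+\big)$;
- (b) $\mathbb E\sum_{n<\sigma}(1+m|U_n|)^{-1}\le Cm^{-\gamma}\log(2/m)\log(2\tau)$.

The exponent γ comes from the product of the integrals of $(1+|u|)^{\beta}$ and $(1+|u|)^{-\beta}$ over $|u|\le1/m$. This explains the threshold $|\beta|=1$.

**Lemma 4.4 (Tracking).** For $n<\tau$, let $d_n=m_n+\xi_n$, where $m_n$ is determined by the past and $m_0$ is deterministic. Suppose that $\mathbb E_n\xi_n=0$, $|\xi_n|\le s$ and $\mathbb E_n\xi_n^2\ge\kappa s^2$. Put $\Omega=\max_{n<\tau}|m_n-m_0|$, and write $\|Y\|_{(r)}=(\mathbb E|Y|^r)^{1/r}$ for integers $r\ge1$.

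- (a) For integers $0\le a<b\le\tau$ there is $Y_{ab}\ge0$ with $\|Y_{ab}\|_{(r)}\le Crs\sqrt{b-a}$ such that
$$|U_{b'}-U_{a'}|\le C\sum_{a'\le n<b'}|m_n|+Y_{ab}\qquad(a\le a'\le b'\le b).$$
- (b) There is $Y\ge0$ with $\|Y\|_{(r)}\le Cr\log^2(2\tau)\,(s\tau^{1-1/\gamma}+|m_0|)$ such that
$$\max_{n\le\tau}|U_n-U_0-nm_0|\le C\tau\Omega+Y .$$

Near zero, the error $e$ can be as large as the step itself. Lemma 4.4 nevertheless lets us treat a long block of Type B steps as one inexact mirror step.

## 5 Applications

### 5.1 Over-Relaxation

The condition $|\beta|\le1$ is equivalent to
$$2-p\le\lambda\le\frac{2-p}{(3-2p)_+},$$
where the right side is infinite for $p\ge3/2$. For $p\ge4/3$, all three relaxation factors tested in [1] therefore have exponent exactly 3.

### 5.2 Sparse Learning

Sparse problems call for $p$ close to 1, where the loss is largest. For $\lambda=1.8$, the exponents of $1/\varepsilon$ are as follows.

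| $p$ | $\beta$ | Type A | Type B on the line | Type B on $\mathcal P$ |
|---|---|---|---|---|
| 1.5 | 4/9 | at most 2 | 2 | 3 |
| 1.2 | 16/9 | at most 2 | 25/9 | between 3 and 34/9 |
| 1.1 | 4 | at most 2 | 5 | between 5 and 6 |

## 6 Conclusion and Outlook

- **The side of the mirror map matters.** Dual relaxation preserves the classical rate. In $\ell^p$ geometry, primal relaxation loses a power of ε for every $\lambda\neq1$.
- **Smoothness is needed.** Without it, primal relaxation can change the limit.

**Outlook.** Three questions remain open.

1. For $|\beta|>1$, we determine the exponent on $\mathcal P$ only to within one.
2. The upper bound uses the variance lower bound in (P2). We do not know the complexity for arbitrary bounded noise.
3. Theorem 3.2 does not cover increasing or cyclic step sizes.

## Appendix A. Notation and Preliminaries

### A.1 Notation

Products and powers of vectors are coordinatewise. The filtration $(\mathcal F_n)$ makes the $n$-th iterate $\mathcal F_n$-measurable and the $n$-th noise $\mathcal F_{n+1}$-measurable. For $y=\nabla\phi(x)$, put
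$$V(x)=D_\phi(z,x)=\phi(z)+\tfrac1q\|y\|_q^q-\langle z,y\rangle,\qquad F(x)=f(x)-\min f .$$
Note that $\|x\|_p^p=\|y\|_q^q\le C(1+V(x))$.

For a random variable $d$ with $|d|\le1$, write
$$\mathcal L\Phi(u)=\mathbb E\,\Phi(u+\Delta(u,d))-\Phi(u),\qquad I_u=[u-C_0,u+C_0].$$

### A.2 Preliminary Results

Convexity of $\frac1q\|\cdot\|_q^q$ gives
$$V(x')-V(x)\le\langle x-z,y'-y\rangle+\langle x'-x,y'-y\rangle.\tag{1}$$
For real $t\ne t'$,
$$c(|t|+|t'|)^{q-2}\le\frac{t^{\langle k\rangle}-t'^{\langle k\rangle}}{t-t'}\le k\max\{|t|,|t'|\}^{q-2}.\tag{2}$$
For $a,v\in\ell^q$ with $a\ge0$, Hölder's inequality gives
$$\|a^{q-2}v\|_p^2\le\|a\|_q^{q-2}\sum_ia_i^{q-2}v_i^2,\qquad\sum_ia_i^{q-2}v_i^2\le\|a\|_q^{q-2}\|v\|_q^2.\tag{3}$$

We use two standard probabilistic facts.

**Azuma–Hoeffding.** If a martingale $S$ starts at zero and has increments bounded by constants $s_j$, then $\mathbb P(\max_n|S_n|\ge t)\le2\exp\big(-t^2/(2\sum s_j^2)\big)$. Hence $\|\max_n|S_n|\|_{(r)}\le Cr(\sum s_j^2)^{1/2}$.

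**Khas'minskii's lemma.** If $a_n\ge0$ is adapted and $\mathbb E_t\sum_{n\ge t}a_n\le\Gamma$ for every $t$, then $\|\sum a_n\|_{(r)}\le r\Gamma$. To see this, bound $(\sum a_n)^r$ by $r!\sum_{n_1\le\dots\le n_r}a_{n_1}\cdots a_{n_r}$ and condition successively.

**Lemma A.1 (One-step estimate).** Let $\Phi'>0$ have a locally Lipschitz logarithm, and put $\omega=(\log\Phi')'$. There is $C_1=C_1(p,\lambda)\ge1$ such that, if $|u|\ge1$, $|t|\le1$ and $\omega\ge\beta/u+t$ a.e. on $I_u$, then
$$\frac{\mathcal L\Phi(u)}{\Phi'(u)}\ge\mathbb Ed+\frac t2\,\mathbb Ed^2-C_1(u^{-2}+t^2).$$
If instead $\omega\le\beta/u+t$ a.e. on $I_u$, the reverse inequality holds with $+C_1$ in place of $-C_1$.

**Weights.** For $M\ge2C_0$ and $j\in\{0,1,2\}$, set
$$\chi(v)=\Big(\min\Big\{1,\frac{\max\{1,|v|\}}M\Big\}\Big)^{\beta},\qquad\rho_j(v)=(1+|v|/M)^{-j}.$$
Then $(\log\chi)'=\beta/v$ for $1<|v|<M$ and is zero elsewhere, while $|(\log\rho_j)'|\le2/M$. Hence $|(\log\chi\rho_j)'|\le|\beta|+2$ a.e. For $|u|\ge2C_0$ we also have
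$$|(\log\chi\rho_j)'-\beta/u|\le C_2(u^{-2}+M^{-1})\quad\text{a.e. on }I_u,\tag{4}$$
with $C_2=C_2(p,\lambda)$.

## Appendix B. Proofs

### B.1 Proofs of Section 4 and Appendix A

#### B.1.1 Proof of Lemma 4.1 (Dual form)

Part (a) follows from the definition, and it reduces the other parts to $u\in\{0,1\}$. We have $\Delta(0,d)=\lambda^{1/k-1}d$. For small $d$,
$$1+\Delta(1,d)=\Big(1+kd+\frac{k(k-1)}{2\lambda}d^2+O(|d|^3)\Big)^{1/k}=1+d-\frac\beta2d^2+O(|d|^3).$$
The function $\Delta(1,\cdot)$ is continuous and strictly increasing. The ratio $\Delta(1,d)/d$ tends to $1$ at zero and to $\lambda^{1/k-1}$ at $\pm\infty$. This proves (b).

The expansion gives (c) for small $|d|$, and (b) gives it for the remaining $d$. Part (d) follows from (c) if $|d|\le|u|$ and from (b) otherwise. ∎

#### B.1.2 Proof of Lemma 4.2 (Rectification)

The left side is $t+e(u,t-d)+e(v,d)$. By Lemma 4.1(c) and (d), it equals
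$$t-\frac{\beta(t-d)^2}{2u}+O\Big(\frac{d^2}{A_0|u|}\Big).$$
Since $(t-d)^2/(2d^2)\in[1/8,9/8]$ and $\beta\ne0$, a large $A_0$ suffices. ∎

#### B.1.3 Proof of Lemma A.1 (One-step estimate)

Write $\Delta=\Delta(u,d)$. If $\omega\ge\omega_0$ on $I_u$, then for either sign of Δ,
$$\Phi(u+\Delta)-\Phi(u)\ge\Phi'(u)\int_0^\Delta e^{\omega_0v}\,dv.\tag{5}$$
The inequality is reversed if $\omega\le\omega_0$.

For $\omega_0=\beta/u+t$, the integral is $\Delta+\omega_0\Delta^2/2+O(\omega_0^2)$. Lemma 4.1 gives $\Delta=d-\beta d^2/(2u)+O(u^{-2})$ and $\Delta^2=d^2+O(1/|u|)$. The integral is therefore $d+td^2/2+O(u^{-2}+t^2)$. Take expectations. ∎

#### B.1.4 Proof of Lemma 4.3 (Occupation time)

**The Lyapunov function.** Let $j\in\{0,1\}$ and $M=A'/m$, with $A'$ chosen below. Put
$$Z=\int_{-2M}^{2M}\frac{dv}{\chi(v)},\qquad Z'=\int_{-M}^M\chi(v)\,dv,\qquad\nu=\frac{\mathbf 1_{[-2M,2M]}}{Z\chi}.$$
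Then $\int\nu=1$ and $Z\ge2M$. Since $\log\chi$ is $|\beta|$-Lipschitz, we have $\nu\le C$, and $\nu\ge c\,\nu(u)$ on $I_u$ whenever $|u|\le M$. Define Φ, up to a constant, by
$$\Phi'(u)=\chi(u)\rho_j(u)\exp\int_{-\infty}^u\Big(\frac{K_1}{1+v^2}+\nu(v)\Big)dv .$$
Thus $\chi\rho_j\le\Phi'\le e^{\pi K_1+1}\chi\rho_j$. We claim that the constants can be chosen so that
$$\mathcal L\Phi(u)\ge c\rho_j(u)/Z\quad\text{for all }u,\tag{6}$$
whenever $|d|\le1$, $\mathbb Ed\ge m$ and $\mathbb Ed^2\ge\kappa_0$.

**Away from zero.** Put
$$t_1=\frac{4C_1}{\kappa_0u^2},\qquad t_2=c'\nu(u)\mathbf 1_{|u|\le M},\qquad t_3=\frac{C_2}M .$$
Choose $A\ge2C_0$ large and $c'$ small so that, for $|u|\ge A$, we have $t_1,t_2\le\kappa_0/(12C_1)$ and $\nu\ge t_2$ on $I_u$. Choose $A'\ge A$ so that $t_3\le1/3$ and $t_3/2+3C_1t_3^2\le m/2$.

For large $K_1$ and $|u|\ge A$, (4) gives $\omega\ge\beta/u+t_1+t_2-t_3$ on $I_u$. Lemma A.1 yields
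$$\frac{\mathcal L\Phi(u)}{\Phi'(u)}\ge m+\frac{\kappa_0}2(t_1+t_2)-\frac{t_3}2-\frac{C_1}{u^2}-3C_1(t_1^2+t_2^2+t_3^2)\ge\frac m2+\frac{\kappa_0}4t_2 .$$
For $A\le|u|\le M$, this gives (6) because $\chi\nu=1/Z$. For $|u|>M$, it gives (6) because $\chi=1$ and $m\ge1/Z$.

**Near zero.** For $|u|<A$, we have $\omega\ge K_2$ on $I_u$, where
$$K_2=\frac{K_1}{1+(A+C_0)^2}-|\beta|-2 .$$
Also $\mathbb Ed_+\ge\frac12\mathbb E|d|\ge\kappa_0/2$, so $\mathbb P(d\ge\kappa_0/4)\ge\kappa_0/4$. By (5) and Lemma 4.1(b),
$$\frac{\mathcal L\Phi(u)}{\Phi'(u)}\ge\frac{(\kappa_0/4)e^{c_0\kappa_0K_2/4}-1}{K_2}\ge1$$
for large $K_1$. The bound $\nu\le C$ gives $\chi(u)\ge c/Z$, and (6) follows.

**Summation.** Optional stopping gives
$$\mathbb E\sum_{n<\sigma}\rho_j(U_n)\le CZ\,\mathbb E[\Phi(U_\sigma)-\Phi(U_0)]\le CZ\Big(Z'+\mathbb E\Big(\int_{U_0}^{U_\sigma}\rho_j\Big)_+\Big).$$
By direct integration, one of $Z,Z'$ is at most $CM$ and the other is at most $CM^{\gamma-1}\log M$. Taking $j=0$ proves (a). For $j=1$, the bound $|U_\sigma-U_0|\le C_0\tau$ shows that the last integral is at most $CM\log(2\tau)$, which proves (b). ∎

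#### B.1.5 Proof of Lemma 4.4 (Tracking)

**A telescoping identity.** For $\delta>0$, let $\psi(u)=\delta\arctan(u/\delta)$. We first show that
$$\Delta(u,d)=(1-\psi'(u))d+\psi(u+\Delta)-\psi(u)+O\Big(\min\Big\{|d|,\frac{d^2}{\delta+|u|}\Big\}\Big).\tag{7}$$
The error equals $(1-\psi'(u))e(u,d)-R$, where $R=\psi(u+\Delta)-\psi(u)-\psi'(u)\Delta$. Its first part has the stated size by Lemma 4.1(d), since $0\le1-\psi'(u)\le\min\{1,2|u|/(\delta+|u|)\}$.

For the second part, $|R|\le|\Delta|$ always holds, and this suffices if $|\Delta|>(\delta+|u|)/2$. Otherwise, use Taylor's formula and $|\psi''(v)|\le4/(\delta+|v|)$.

**Part (a).** If $s=0$, use Lemma 4.1(b). Otherwise take $\delta=s\sqrt{b-a}$. The minimum in (7) is at most $2|m_n|+4s^2/\delta$, and $|\psi|\le\pi\delta/2$. Summing (7) proves the inequality with
$$Y_{ab}=C\delta+2\max_{a\le t\le b}\Big|\sum_{a\le n<t}(1-\psi'(U_n))\xi_n\Big| .$$
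Azuma–Hoeffding bounds its moments.

**Part (b), small drift.** If $|m_0|\le s\tau^{-1/\gamma}$, apply (a) with $|m_n|\le|m_0|+\Omega$, and use $\sqrt\tau\le\tau^{1-1/\gamma}$.

**Part (b), large drift.** Suppose $|m_0|>s\tau^{-1/\gamma}$. By Lemma 4.1(a) we may assume $m_0>0$ and $s+2m_0=1$. Put $m=m_0/2$. Then $1/m\le6\tau^{1/\gamma}$. Treating $s\le1/2$ and $s>1/2$ separately, we get
$$m^{1-\gamma}\le C(s\tau^{1-1/\gamma}+m_0).\tag{8}$$

Let σ be the first $n<\tau$ with $|m_n-m_0|>m$, or τ if there is none. For $n<\sigma$ we have $m\le m_n\le3m$, $|d_n|\le1$, and $\mathbb E_nd_n^2\ge m^2+\kappa s^2\ge\kappa/32$.

Put $T=\sum_{n<\sigma}(1+m|U_n|)^{-1}$. Lemma 4.3(b) applies conditionally from every starting time, so Khas'minskii's lemma gives
$$\|T\|_{(r)}\le Cr\,m^{-\gamma}\log^2(2\tau).$$
Sum (7) with $\delta=1/m$, using $\psi'(u)\le2/(1+m|u|)$. For $n\le\sigma$ this gives
$$|U_n-U_0-nm_0|\le\tau\Omega+\Big|\sum_{t<n}(1-\psi'(U_t))\xi_t\Big|+\frac Cm+CmT .$$

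If $\sigma<\tau$, then $\Omega>m$, so $|m_n|\le3\Omega$ for all $n<\tau$. For $n\ge\sigma$, part (a) then gives
$$|U_n-U_\sigma-(n-\sigma)m_0|\le C\tau\Omega+Y_{0\tau}.$$
Add the two bounds, and apply Azuma–Hoeffding and (8). ∎

### B.2 Proofs of Section 3

In the two planar examples we write $y_n=(u_n,v_n)$ and
$$r_n=v_n^{\langle k\rangle}-u_n^{\langle k\rangle}-1,\qquad w_n=u_n+v_n-1 .$$
Thus $r_n$ measures position across the valley $t_2=t_1+1$, and $w_n$ measures progress along it.

#### B.2.1 Proof of Theorem 3.2 (A trap in the plane)

**Construction.** Put
$$\Lambda=64(\gamma+3)L,\qquad\vartheta=\Big(\frac{100\Lambda\varepsilon}{|\beta|}\Big)^2,\qquad\delta=\Lambda\sqrt\vartheta,\qquad a=\frac1{2k\Lambda}.$$
Then $\vartheta/\delta=100\varepsilon/|\beta|$. Let $H$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. Set
$$f(t_1,t_2)=aH(t_2-t_1-1)+\varepsilon H(t_1-2),\qquad y_0=(-2\delta,1).$$
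Condition (P1) holds with $z=(2,3)$ and $\min f=0$. Since $f>\varepsilon$ on the half-plane $t_1<1/2$, it suffices to keep the iterates there.

Let $s(\eta)=\sqrt{\vartheta/\eta}$ for $\eta\ge\vartheta$ and $s(\eta)=0$ otherwise, and write $s_n=s(\eta_n)$. Let $n_1\le\infty$ be the first index with $\eta_n<\vartheta$. While $\|x_n-(0,1)\|_\infty<1/2$, the recursion is
$$u_{n+1}=u_n+\Delta(u_n,\eta_n\varepsilon-d_n),\qquad v_{n+1}=v_n+\Delta(v_n,d_n),$$
with $d_n=-\eta_n(ar_n+s_n\zeta_n)$.

**A likely event.** Define $S_0=0$ and $S_{n+1}=(1-ka\eta_n)S_n-\eta_ns_n\zeta_n$. Each $S_n$ is a linear combination of the signs. By induction, its variance is at most $\vartheta/(ka)=2\Lambda\vartheta$. Hence
$$\mathbb P(|S_n|>\delta/4)\le2e^{-\Lambda/64}=2\varepsilon^{\gamma+3}.$$
With probability at least $1-\varepsilon$, therefore, $|S_n|\le\delta/4$ for all $n\le\varepsilon^{-\gamma-1}$. We work on this event and in this time range.

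**The noisy phase.** Put $B=2$ if $\beta>0$ and $B=-1$ if $\beta<0$. For a large constant $A\ge2$, we show by induction that
$$|v_n-1-S_n|\le\delta/4,\qquad-(A+1)\delta\le w_n\le B\delta\qquad(n\le n_1).\tag{9}$$
This holds at $n=0$. Assume it at some $n<n_1$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ with $A$ fixed, uniformly in $n$ and in the schedule.

We have $|u_n-w_n|=|v_n-1|\le\delta/2$. Since $k>1$, it follows that $r_n=k(v_n-1)+o(\delta)$. Thus $a|r_n|\le ak\delta=\sqrt\vartheta/2\le s_n/2$, and so
$$\tfrac14\eta_n\vartheta\le d_n^2\le\tfrac94\eta_n\vartheta,\qquad2\eta_n\varepsilon\le|d_n|=o(\delta).$$
In particular, $|w_{n+1}-w_n|=o(\delta)$. To preserve the bounds on $w$, it is enough to consider two cases.

- If $w_n\in[(B-1)\delta,B\delta]$, then $\beta u_n>0$ and $\delta/2\le|u_n|\le5\delta/2$. Lemma 4.2 gives
$$w_{n+1}-w_n\le\eta_n\varepsilon-\frac{|\beta|\eta_n\vartheta}{100\delta}=0 .$$
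- If $w_n\le-A\delta$, Lemma 4.1(d) gives
$$w_{n+1}-w_n\ge\eta_n\varepsilon-C\eta_n\vartheta\Big(\frac1{A\delta}+1\Big),$$
with $C$ independent of $A$. This is nonnegative for large $A$ and small ε.

Finally, $|e(v_n,d_n)|\le C\eta_n\vartheta$ and $\vartheta/a=o(\delta)$, so
$$v_{n+1}-1-S_{n+1}=(1-ka\eta_n)(v_n-1-S_n)+ka\eta_n\,o(\delta).$$
This completes the proof of (9). Hence $x_n=(0,1)+O(\delta)$ for $n\le n_1$. If $\inf\eta_n\ge\varepsilon$, then $n_1=\infty$, which proves the last assertion of the theorem.

**The noiseless phase.** Let $n\ge n_1$ and $\|x_n-(0,1)\|_\infty<1/2$. Now $d_n=-a\eta_nr_n$. By (2) and Lemma 4.1(b),
$$x_{n+1}-x_n=\big(D_1(\eta_n\varepsilon-d_n),\,D_2d_n\big),\qquad0\le D_1\le C,\quad c\le D_2\le C .$$
Consequently $|r_{n+1}|\le|r_n|-c|d_n|+C\vartheta\varepsilon$.

Summing shows that the distance travelled from time $n_1$ to time $N$, or to an earlier exit from this square, is at most $C(\delta+N\vartheta\varepsilon)$. This is below $1/4$ if $N\le c/(\vartheta\varepsilon)$, so no exit occurs by then. Since $\vartheta\le C\varepsilon^2L^2$, the theorem follows. ∎

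#### B.2.2 Proof of Theorem 3.3 (Phase transition on the line)

**Upper bound.** Let $\mathcal J=\{F\le\varepsilon\}$, an interval containing $[z-\varepsilon/K,z+\varepsilon/K]$. By symmetry, assume that $x_0$ lies to its left. Let σ be the first $n$ with $x_n\ge\inf\mathcal J$. Convexity gives $-f'(x_n)\ge\varepsilon/(2K)$ for $n<\sigma$.

The interval $\nabla\phi(\mathcal J)$ has length at least $c\varepsilon$. With $\eta=c'\varepsilon$ and $c'$ small, no step can jump over it, so $x_\sigma\in\mathcal J$.

Apply Lemma 4.3(a) to $U_n=y_n/((K+1)\eta)$ and the stopping time $\sigma\wedge\tau$, with $m$ of order ε. Since $U_{\sigma\wedge\tau}-U_0\le C/\varepsilon$, letting $\tau\to\infty$ gives $\mathbb E\sigma\le C\varepsilon^{-\gamma}L$. Markov's inequality finishes the proof.

**Lower bound: the instance.** Take $f(t)=\varepsilon H(t-2)$ and $\xi_n=-\zeta_n$. Put $U_n=y_n/(2\eta)$ and $M=1/(4\varepsilon)$. As $\eta\le\varepsilon$, the inequality $U_n<M$ implies $x_n<1/2$, where $f>\varepsilon$. In that region $d_n=(\varepsilon+\zeta_n)/2$, so $\mathbb Ed_n\le1/M$ and $\mathbb Ed_n^2\ge1/4$.

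Let $P$ be the probability that $U$ reaches $[M,\infty)$ by time $N$. It suffices to show that $P\le1/2$ when $N\le c\varepsilon^{-\gamma}$.

If $|\beta|\le1$, start at zero. Lemma 4.4(a) gives $P\le C(\varepsilon^2N+\varepsilon\sqrt N)$, which suffices.

**A barrier for $|\beta|>1$.** Let $K_0=16C_1$ and $K_1=4(K_0+C_2)$. Define Φ by $\Phi(-\infty)=0$ and
$$\Phi'(u)=\chi(u)\rho_2(u)\exp\Big(-K_1\int_{-\infty}^u\Big(\frac1{1+v^2}+\frac{\mathbf 1_{|v|\le2M}}M\Big)dv\Big).$$
Then $c\chi\rho_2\le\Phi'\le\chi\rho_2$.

For $2C_0\le|u|\le M$, (4) gives $\omega\le\beta/u+t$ on $I_u$ with $t=-K_0(u^{-2}+M^{-1})$. Choose a constant $A\ge2C_0$ so that $|t|\le1/(16C_1)$ when $|u|\ge A$ and ε is small. For $u<-M$, we may instead take $t=2C_2/M$. Lemma A.1, together with the bound $\Phi'\le\chi$ near zero, gives
$$\mathcal L\Phi(u)\le\begin{cases}0,&A\le|u|\le M,\\ CM^{-\beta},&|u|<A,\\ C/M,&u<-M.\end{cases}$$

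**The case $\beta>1$.** Start at zero and use $\Psi=(\Phi-\Phi(0))_+$. Steps have size at most $C_0\le A$, so $\mathcal L\Psi\le CM^{-\beta}$ on $(-\infty,M)$. Also $\Psi(M)\ge cM$. Optional stopping gives $P\le CNM^{-1-\beta}$.

**The case $\beta<-1$.** Start at $U_0=-M$, so that $|x_0|\le1$, and stop on entering $(-A,\infty)$. We have $\Phi\ge0$, $\Phi(-M)\le M$ and $\Phi(-A)\ge cM^{|\beta|}$. Optional stopping gives $P\le C(M+N/M)M^{-|\beta|}$.

In both cases, $P\le1/2$ for $N\le cM^\gamma$ and small ε. ∎

#### B.2.3 Proof of Theorem 3.4 (Last-iterate guarantee)

**Parameters.** Let the constant $V_*$ bound $V(x_0)$ over $\mathcal P$. Let τ be the least power of two with $\tau\ge(L^4/\varepsilon)^\gamma$, and put
$$h=\frac1L,\qquad\eta=\frac h\tau,\qquad\varepsilon_0=\frac\varepsilon L,\qquad J=\Big\lceil\frac{4(V_*+1)}{h\varepsilon}\Big\rceil,\qquad N=J\tau .$$
Split the run into $J$ blocks of length τ. Within a block, number the iterates $0,\dots,\tau$ and write $\mu_n=\nabla f(x_n)$. For $0\le l\le\log_2\tau$, let $\mathcal D_l$ be the set of the $2^l$ dyadic subintervals of $[0,\tau]$ of length $2^{-l}\tau$.

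**A likely event.** Condition on the start of a block, and apply Lemma 4.4 to each coordinate $U_n=y_{n,i}/\eta$, with $m_n=-\mu_{n,i}$. This gives random vectors $Y$ and $Y_{ab}$. Put
$$R=\eta\|Y\|_q+\eta\sum_l\Big(\sum_{[a,b]\in\mathcal D_l}\|Y_{ab}\|_q^q\Big)^{1/q}.$$
Take $r=\lceil3L\rceil\ge q$. Minkowski's inequality and $q>2$ give
$$\|R\|_{(r)}\le C\eta L^3\tau^{1-1/\gamma}+C\eta L\sqrt\tau\sum_l2^{l(1/q-1/2)}\le Ch\varepsilon_0 .$$
By Markov's inequality, $R\le Ch\varepsilon_0$, with a larger $C$, except with probability $e^{-r}\le\varepsilon^3$. With probability at least $1-\varepsilon$, this holds in every block. The rest of the proof is deterministic.

**Error over one block.** Suppose that $V\le V_*+1$ at the start of the block. Define
$$\mathcal E_i=\max_{n\le\tau}|y_{n,i}-y_{0,i}+n\eta\mu_{0,i}|,\qquad\Omega_i=\max_{n\le\tau}|\mu_{n,i}-\mu_{0,i}|,$$
$$\bar y=|y_0|+h|\mu_0|+\mathcal E,\qquad Q=\sum_i\bar y_i^{\,q-2}(h\mu_{0,i})^2 .$$
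Lemma 4.1(b) gives $\|\mathcal E\|_q\le Ch$. Therefore $\|\bar y\|_q\le C$, and $Q\le Ch^2$ by (3). Also $\|\Omega\|_q<\infty$, and $|y_n|\le\bar y$ throughout the block.

For $[a,b]\in\mathcal D_l$, Lemma 4.4(a) gives, coordinatewise,
$$|y_b-y_a|\le C2^{-l}h(|\mu_0|+\Omega)+\eta Y_{ab}.$$
By smoothness, (2) and (3),
$$\|\mu_b-\mu_a\|_q\le K\|x_b-x_a\|_p\le C2^{-l}\big(\sqrt Q+h\|\Omega\|_q\big)+C\eta\|Y_{ab}\|_q .$$
Every interval $[0,n]$ is a union of nonoverlapping dyadic intervals, at most one from each level. Hence
$$\|\Omega\|_q\le\sum_l\Big(\sum_{[a,b]\in\mathcal D_l}\|\mu_b-\mu_a\|_q^q\Big)^{1/q}\le C\big(\sqrt Q+h\|\Omega\|_q+R\big).$$
Since $h$ is small, the middle term can be absorbed on the left. Lemma 4.4(b) now gives
$$\|\mathcal E\|_q\le Ch\|\Omega\|_q+R\le Ch(\sqrt Q+\varepsilon_0).\tag{10}$$

**Descent over one block.** Write $\hat x=x_\tau-x_0$ and $\hat y=y_\tau-y_0$, so that $|\hat y+h\mu_0|\le\mathcal E$. By (2) and (3),
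$$\|\hat x\|_p^2+\langle\hat x,\hat y\rangle\le C(Q+\|\mathcal E\|_q^2).\tag{11}$$
We also claim that
$$h\langle\hat x,\mu_0\rangle\le-cQ+C\|\mathcal E\|_q^2.\tag{12}$$
To see this, consider each coordinate.

- If $h|\mu_{0,i}|>2\mathcal E_i$, then $\hat y_i$ has the sign of $-\mu_{0,i}$ and $|\hat y_i|\ge h|\mu_{0,i}|/2$. Thus $\bar y_i\le4(|y_{0,i}|+|y_{\tau,i}|)$, and (2) gives $h\hat x_i\mu_{0,i}\le-c\,\bar y_i^{\,q-2}(h\mu_{0,i})^2$.
- Otherwise, both $|h\hat x_i\mu_{0,i}|$ and $\bar y_i^{\,q-2}(h\mu_{0,i})^2$ are at most $C\bar y_i^{\,q-2}\mathcal E_i^2$.

Summing over $i$ and using (3) proves (12).

Let $F,V$ and $F',V'$ be the values at the start and end of the block. Smoothness gives $F'-F\le\langle\hat x,\mu_0\rangle+\frac K2\|\hat x\|_p^2$. By (10)–(12), for small $h$,
$$F'-F\le-cQ/h+Ch\varepsilon_0^2.\tag{13}$$
By (1), convexity of $f$, (10), (11) and $Q\le Ch\sqrt Q$,
$$V'-V\le-hF+Ch(\sqrt Q+\varepsilon_0).\tag{14}$$

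**Combining the blocks.** In (14), use
$$C\sqrt Q\le\tfrac12(F+\varepsilon_0)+\frac{C^2Q}{2(F+\varepsilon_0)} .$$
Then bound $Q$ by (13) and apply $1-t\le\log(1/t)$. For a fixed constant $C_3$, we obtain
$$V'+\frac h2F\le V+C_3h^2\log\frac{F+\varepsilon_0}{F'+\varepsilon_0}+Ch\varepsilon_0 .$$
Return to the original numbering of the iterates. Since $F(x_0)\le2K^2$, summing over the first $j\le J$ blocks gives
$$V(x_{j\tau})+\frac h2\sum_{i<j}F(x_{i\tau})\le V_*+C_3h^2\log\Big(1+\frac{2K^2}{\varepsilon_0}\Big)+CJh\varepsilon_0\le V_*+\frac CL .$$
The right side is at most $V_*+1$. By induction, our assumption on $V$ therefore holds at the start of every block.

Taking $j=J$ shows that $F(x_{i\tau})\le\varepsilon/2$ for some $i<J$. By (13), $F$ increases by at most $CJh\varepsilon_0^2\le\varepsilon/2$ over the remaining blocks. Hence $F(x_N)\le\varepsilon$. ∎

#### B.2.4 Proof of Theorem 3.1 (Complexity of primal relaxation)

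**Type A.** For $\eta_n\le1$, inequalities (1)–(3) give the standard estimate
$$\mathbb E_nV(x_{n+1})\le V(x_n)-\eta_nF(x_n)+C\eta_n^2(1+V(x_n)).\tag{15}$$
With $\eta_n=N^{-1/2}$, it yields $\mathbb EV(x_n)\le C$ for $n\le N$, and then $\frac1N\sum_{n<N}\mathbb EF(x_n)\le CN^{-1/2}$. Markov's inequality gives $N_A(\varepsilon)\le C\varepsilon^{-2}$.

**Type B.** The upper bound is Theorem 3.4. For a constant step, the noise in Theorem 3.2 satisfies (P2), so $N_B(\varepsilon)\ge c\varepsilon^{-3}L^{-2}$. For the bound $c\varepsilon^{-\gamma}$, use Theorem 3.3 when $\eta\le\varepsilon$ and the last assertion of Theorem 3.2 when $\eta>\varepsilon$. ∎

#### B.2.5 Proof of Theorem 3.5 (Convergence to a non-minimizer)

We choose constants in the order $b,C_4,A,\alpha,A',\theta$, with $\alpha\le1/2$. While $u_n<1$, the recursion is
$$u_{n+1}=u_n+\Delta(u_n,\alpha\eta_n-d_n),\qquad v_{n+1}=v_n+\Delta(v_n,d_n),$$
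where $d_n=-\eta_n$ if $r_n\ge0$ and $d_n=\eta_n$ otherwise. In particular, $|w_{n+1}-w_n|\le3C_0\eta_n$.

**Reaching the valley.** Initially $r_0=-1$. While $r_n<0$, both $-u_n$ and $v_n$ increase by amounts in $[c_0\eta_n/2,C_0\eta_n]$. So there is a first $n_1$ with $r_{n_1}\ge0$, and $r_{n_1}\le C\eta_{n_1}$.

At that time $|u_{n_1}|$ and $v_{n_1}$ are comparable, and $|u_{n_1}|^k+v_{n_1}^k=1+O(\theta)$. Hence $u_{n_1}\in[-1+3b,-3b]$ for some $b=b(p,\lambda)>0$.

**Coordinates along the valley.** Let $\mathcal R$ be the region $-1+b\le u\le1/2$, $|r|\le b/2$. On $\mathcal R$ we have $c\le v\le2$ and
$$w=G(u)+O(|r|),\qquad G(u)=u+(1+u^{\langle k\rangle})^{1/k}-1,$$
where $G(0)=0$ and $1\le G'\le C$. In particular, $w_{n_1}\le-2b$ for small θ.

Put $B=2A$ if $\beta>0$ and $B=-A$ if $\beta<0$. We prove by induction that
$$y_n\in\mathcal R,\qquad|r_n|\le C_4\eta_n,\qquad w_{n_1}\le w_n\le B\eta_n\qquad(n\ge n_1).\tag{16}$$
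This holds at $n_1$ for large $C_4$ and small θ. Assume it at $n$.

**Staying in the valley.** The step changes $r_n$ in the direction of $d_n$ by an amount in $[c\eta_n,C\eta_n]$. Hence
$$|r_{n+1}|\le\max\{|r_n|-c\eta_n,\ C\eta_n\}\le C_4\eta_{n+1}$$
for large $C_4$ and small θ. Moreover, $G(u_n)=w_n+O(\eta_n)$ gives $u_{n_1}-C\theta\le u_n\le CA\theta$. Thus $y_{n+1}\in\mathcal R$.

For large $A$, the same relation shows that $c\le u_n/w_n\le2$ whenever $|w_n|\ge A\eta_n$.

**The upper barrier.** Take $A\ge\max\{|\beta|,3C_0+1\}$ large, and put $\alpha=|\beta|/(80A)$. If $w_n/\eta_n\in[B-A,B]$, then $\beta u_n>0$ and $cA\eta_n\le|u_n|\le4A\eta_n$. Lemma 4.2 applies for large $A$ and small θ, and gives
$$w_{n+1}-w_n\le\Big(\alpha-\frac{|\beta|}{40A}\Big)\eta_n=-\alpha\eta_n .$$
If $w_n<(B-A)\eta_n$, then $w_{n+1}\le(B-1)\eta_n$. In both cases $w_{n+1}\le(B-\alpha)\eta_n\le B\eta_{n+1}$, provided $2A\theta\le\alpha$.

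**The lower barrier.** If $w_n\le-A'\eta_n$ with $A'\ge A$ large, Lemma 4.1(d) gives
$$w_{n+1}-w_n\ge\big(\alpha-C/A'-C\theta\big)\eta_n\ge\alpha\eta_n/2 .$$
Otherwise, $w_{n+1}\ge-(A'+3C_0)\eta_n\ge-2b\ge w_{n_1}$. This completes the proof of (16).

**The limit.** Since $\sum\eta_n=\infty$, there are infinitely many $j\ge n_1$ with $w_j>-A'\eta_j$. For each such $j$, the lower barrier gives $w_n\ge-(A'+3C_0)\eta_j$ for all $n\ge j$. Together with (16), this shows that $w_n\to0$ and $r_n\to0$. Hence $x_n\to(0,1)$.

**Type A.** Estimate (15) does not use smoothness. If $\sum\eta_n^2<\infty$, it shows that $V(x_n)$ converges and that $\sum\eta_nF(x_n)<\infty$. A subsequence therefore tends to the unique minimizer $(1,2)$. So $V(x_n)\to0$, and $x_n\to(1,2)$. ∎
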